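\documentclass{ifacconf}

\usepackage{natbib, amsmath, amsfonts, amssymb, booktabs}

\newcommand{\C}{\mathcal{C}}

\begin{document}
\begin{frontmatter}

\title{Characterisation of Optimal Feedback Responses to Unannounced Meals in the Bergman Minimal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An artificial pancreas must deliver insulin without knowing how much of a meal remains to be absorbed. We determine the exact limitation this imposes in the non-linear Bergman minimal model. Among all causal controllers which never allow hypoglycaemia, a single explicit feedback law gives the lowest plasma glucose concentration, simultaneously for every meal and at every time up to a computable horizon. The horizon always exceeds $T_*$, the time at which the effect of the largest safe fasting bolus peaks. The law is a bolus followed by an infusion with a state-dependent carbohydrate ratio. Measurement delay and suspension of basal insulin are allowed. We prove that $T_*$ is sharp: one controller minimises the maximum glucose concentration on $[0,T]$ for all meals if and only if $T\le T_*$. Finally, over an unbounded horizon no controller is within a constant factor of optimal for all meals.
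\end{abstract}

\end{frontmatter}

\section{Introduction}

Insulin delivered under the skin acts slowly and cannot be withdrawn. A dose which is right for a large meal causes hypoglycaemia if the meal turns out to be small. This is a central difficulty for an artificial pancreas which is not told about meals. We study it in the \emph{Bergman minimal model} \citep{berg05,kand09}, written as in \cite{town17}:
\begin{align}
\label{eq:model}
\begin{split}
 \dot z &= -dz+dku\\
 \dot y &= -cy+cz\\
 \dot x &= -ax+aby\\
 \dot g &= -hg+w
\end{split}
\end{align}
with $h=x+G$ and $w=r+E$, where:
\begin{itemize}
\item $u$ -- is the insulin delivery.
\item $z,y$ and $x$ -- are subcutaneous insulin, plasma insulin and insulin effectiveness.
\item $g$ and $r$ -- are plasma glucose and its rate of absorption from food.
\item $a,b,c,d,k,E$ and $G$ -- are positive constants.
\end{itemize}

\cite{town17} asked how low the maximum of $g$ can be made subject to a floor $g\ge\lambda$. They characterised the best pulse input by the interlacing of the maxima and minima of its response. This was extended to pulses of any duration by \cite{town18} and to pulses of constrained volume by \cite{town22}. \cite{good15,good18} gave conditions under which a bolus delivered with the meal is optimal among general inputs. In each of these results the input is chosen for a function $r$ which is known in advance.

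Feedback laws with safety guarantees are also known. \cite{moha19} describe hypoglycaemia-free invariant sets of a linear model and \cite{sing26} give a provably safe controller for the Bergman model. These works do not identify the lowest response which safe feedback can achieve.

We identify this response in Theorem \ref{thm:main}. At each time, form the \emph{forecast} of $g$ which assumes that no more glucose is absorbed and that the pump drops to its least rate. The optimal law delivers just enough insulin to hold the minimum of this forecast at $\lambda$. It needs no model of the meal. Nevertheless, up to a horizon $T_r>T_*$, its response to any meal $r$ is a lower bound for that of every safe controller, including one designed for that particular meal. Theorems \ref{thm:sharp} and \ref{thm:ratio} show that a restriction on the horizon is unavoidable. For the patient and meal profile in the example of \cite{town17}, the law minimises the global maximum of $g$ for every meal size and every measurement delay.

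The idea of riding a constraint is not new. \cite{tagh23} prove that it is optimal for discrete-time monotone systems whose constrained outputs decrease with the state, or which are linear with decreasing impulse response. Our comparison of cumulative inputs is similar in spirit to their summation by parts. Their hypotheses fail here, as the constraint is non-linear, tightens with the insulin states and binds at a future time which moves with the input and the meal. We combine the variation diminishing property of a chain of first order lags \citep{karl68}, which also underlies the intersection counts of \cite{town17}, with an inequality, \eqref{eq:shift}, which holds uniformly over all meals.

\section{Outline and Notation}

Section \ref{sec:prelim} defines safe controllers and collects properties of the model. Section \ref{sec:opt} constructs the feedback law and proves its optimality. Section \ref{sec:long} contains the two impossibility results, and Section \ref{sec:ex} an example. Table \ref{tab:notation} lists the recurring symbols. We write $s\wedge t=\min\{s,t\}$, and $\delta_t$ is a unit impulse at $t$.

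\begin{table}[htbp]\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{r c p{5.2cm}}
\toprule
$\bar g,\lambda,\tau$ & -- & set point, glucose floor and measurement delay\\
$\bar u,\underline u,\beta$ & -- & basal rate, least pump rate and their difference\\
$v$ & -- & insulin delivered in excess of $\underline u$\\
$v_t,r_t$ & -- & the input delivered, and the part of the meal observed, by time $t$\\
$g[v,r],N(v,r)$ & -- & the glucose response and its infimum\\
$Y$ & -- & the impulse response of $x$\\
$\hat u,h_0$ & -- & the largest safe fasting bolus and the response of $h$ to it\\
$T_*,T_r$ & -- & the peak time of $h_0$ and the horizon for the meal $r$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries, Assumptions and Constraints}
\label{sec:prelim}

\subsection*{Assumptions}

Fix $0<\lambda<\bar g\le E/G$ and define the basal rate $\bar u$ by $\bar h:=E/\bar g=G+bk\bar u$. Fix a delay $\tau\ge0$ and a least pump rate $\underline u\in[0,\bar u]$, and set:
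\[
 \beta:=\bar u-\underline u,\qquad g_\infty:=\frac{E}{G+bk\underline u}\ge\bar g
\]
The case $\beta=0$ is the setting of \cite{town17}. The case $\beta=\bar u$ allows the pump to be switched off, an extension proposed by \cite{town22}.

A \emph{meal} is any bounded measurable $r:[-\tau,\infty)\to[0,\infty)$. The system is at its basal equilibrium at time $-\tau$ and receives $\bar u$ until the loop is closed at time $0$. Thus $g(0)\ge\bar g$. For a device which stays at the basal rate while fasting, time $0$ is the moment at which a meal first becomes visible.

From then on $u=\underline u+v$, where the \emph{input} $v$ is any locally finite non-negative measure on $[0,\infty)$. This includes infusions, pulses and impulses. We denote the response by $g[v,r]$ and put $N(v,r):=\inf_{t\ge0}g[v,r](t)$. For $t\ge0$, let $v_t$ be the restriction of $v$ to $[0,t]$ and let $r_t:=r\chi_{[-\tau,t-\tau)}$, where $\chi$ denotes a characteristic function.

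\begin{defn}[Safe Controller]
A \emph{controller} is a map $\C$ from meals to inputs such that $r_t=r'_t$ almost everywhere implies $\C(r)_t=\C(r')_t$. It is \emph{safe} if $N(\C(r),r)\ge\lambda$ for every meal $r$.
\end{defn}

As $r=\dot g+hg-E$, knowing $r_t$ is the same as knowing $g$ exactly up to time $t-\tau$. Our lower bounds therefore also apply to controllers with fewer measurements or with a bounded pump rate.

\begin{defn}[Admissible and Tight Inputs]
The \emph{forecast} at time $t$ is $g[v_t,r_t]$. An input $v$ is \emph{admissible} for $r$ if $N(v_t,r_t)\ge\lambda$ for all $t\ge0$. It is \emph{tight} on an interval if $N(v_t,r_t)=\lambda$ for all $t$ in that interval, and \emph{tight} if this holds on $[0,\infty)$.
\end{defn}

\subsection*{Bounds and System Properties}

The impulse response $Y$ of $x$ is $abcdk$ times the convolution of $e^{-at}$, $e^{-ct}$ and $e^{-dt}$, and is zero for $t\le0$. It is continuously differentiable, positive for $t>0$ and has integral $bk$. For $t\ge0$:
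\begin{equation}
\label{eq:h}
 h(t)=\bar h+\int Y(t-s)\,dv(s)-\beta\int_0^tY
\end{equation}
In particular $h(t)\ge E/g_\infty+\int Y(t-s)\,dv(s)$.

\begin{lem}[Signs]
\label{lem:signs}
The function $Y$ has these properties.
\begin{enumerate}
\item On $(0,\infty)$, $Y'/Y$ decreases strictly from $+\infty$, is eventually negative and is at least $-\min\{a,c,d\}$.
\item If $\rho\le\theta$ then $Y(\rho-s)/Y(\theta-s)$ is non-increasing in $s<\theta$.
\item Let $F(s)=\int_s^\theta\phi(\rho)Y(\rho-s)\,d\rho$, with $\phi$ bounded and measurable. If $F$ takes the signs $-,+,-$ at three increasing points of $[0,\theta)$ then $\phi$ does so at three increasing points. If $F$ vanishes on an interval in $[0,\theta]$ then $\phi=0$ almost everywhere on it.
\end{enumerate}
\end{lem}

\begin{pf}
A convolution of log-concave functions is log-concave. So $Y'/Y$ is non-increasing, which gives (2). It is analytic and behaves like $2/t$ near $0$, so it decreases strictly. The rest of (1) holds as $Y\to0$ while $e^{at}Y$, $e^{ct}Y$ and $e^{dt}Y$ increase.

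For (3), $F=abcdk\,I_aI_cI_d\phi$, where:
\[
 (I_a\phi)(s):=e^{as}\int_s^\theta e^{-a\rho}\phi(\rho)\,d\rho
\]
Suppose $I_a\phi$ has the signs $-,+,-$ at $s_1<s_2<s_3$. The integrals of $e^{-a\rho}\phi$ over $(s_1,s_2)$, $(s_2,s_3)$ and $(s_3,\theta)$ then have these signs, so $\phi$ takes them in the same order. Apply this three times. The last claim follows from $(a-d/ds)I_a\phi=\phi$.
\qed\end{pf}

To a response $g$ and a time $\theta>0$ we associate:
\begin{align}
\label{eq:Q}
\begin{split}
 H(t)&:=\int_0^th,\qquad m:=ge^{H}\\
 Q(s)&:=\int_0^\theta m(\rho)Y(\rho-s)\,d\rho
\end{split}
\end{align}
Note that $\dot m=we^H>0$ and $\dot m/m=w/g$. The function $Q$ is positive on $[0,\theta)$ and zero afterwards. It measures the effect on $g(\theta)$ of insulin delivered at time $s$.

\begin{lem}[Responses]
\label{lem:resp}
The following hold.
\begin{enumerate}
\item Along a segment $(v+\eta\,\Delta v,\ r+\eta\,\Delta r)$:
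\begin{equation}
\label{eq:var}
 e^{H(\theta)}\frac{\partial g(\theta)}{\partial\eta}
 =\int_{-\tau}^\theta e^H\Delta r-\int Q\,d(\Delta v)
\end{equation}
So $g(\theta)$ is non-decreasing in $r$, and it decreases strictly if insulin is added in $[0,\theta)$.
\item For $v$ and $r$ supported in a fixed bounded interval, $N$ is continuous under weak convergence of $v$ and $L^1$ convergence of $r$. If $N\le\lambda$ the infimum is attained.
\item For every $v$, $r$ and $\theta$:
\begin{equation}
\label{eq:shift}
 -\int Q'\,dv-\beta Q(0)\le e^{H(\theta)}\big(h(\theta)g(\theta)-E\big)
\end{equation}
\item $-Q'(s)/Y(\theta-s)$ is non-decreasing on $[0,\theta)$.
\end{enumerate}
\end{lem}

\begin{pf}
Part (1) is the variation of constants formula for the linearisation of the last equation of \eqref{eq:model}.

For (2), the functions $s\mapsto Y(t-s)$ are uniformly bounded and uniformly Lipschitz. So weak convergence of $v$ gives uniform convergence of $h$ on $[0,\infty)$. As $h\ge E/g_\infty>0$, the responses are bounded and also converge uniformly. Each of them tends to $g_\infty>\lambda$ as $t\to\infty$.

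For (3), the function $\Psi:=hm-Ee^H$ satisfies $\Psi(0)\ge0$ and $\dot\Psi=m\dot h+hre^H\ge m\dot h$. By \eqref{eq:h}, $\int_0^\theta m\dot h$ is the left side of \eqref{eq:shift}, and $\Psi(\theta)$ is the right side.

For (4), integration by parts gives:
\[
 -Q'(s)=m(\theta)Y(\theta-s)-\int_0^\theta\dot m(\rho)Y(\rho-s)\,d\rho
\]
Divide by $Y(\theta-s)$ and use Lemma \ref{lem:signs}(2).
\qed\end{pf}

Lemma \ref{lem:safe} is a standard viability argument. It expresses the fact that a meal may stop at any moment.

\begin{lem}
\label{lem:safe}
There is a safe controller with $\C(r)=v$ if and only if $v$ is admissible for $r$.
\end{lem}

\begin{pf}
If $\C(r)=v$ then $\C(r_t)\ge v_t$. So safety gives $N(v_t,r_t)\ge N(\C(r_t),r_t)\ge\lambda$.

Conversely, let $v$ be admissible. For a meal $r'$ put $t':=\sup\{t:r'_t=r_t\text{ a.e.}\}$ and $\C(r'):=v_{t'}$, where $v_\infty:=v$. This is a controller. If $t'<\infty$ then $r'\ge r_{t'}$, so the response is at least $\lambda$. If $t'=\infty$ then $g[v,r](t)\ge g[v_t,r_t](t)\ge\lambda$ for each $t$.
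\qed\end{pf}

\begin{lem}[Existence]
\label{lem:exist}
Every meal has a tight input. If $v$ is tight on $[0,t_0]$ then some tight input agrees with $v$ on $[0,t_0]$.
\end{lem}

\begin{pf}
Start from $v_{t_0}$, or from the zero input with $t_0=0$. At each time $t=t_0+j/n$, $j\ge0$, add the smallest impulse which makes $N(\cdot,r_t)=\lambda$. It exists because $r_t$ increases with $t$, $N$ is continuous, and a large impulse forces $N<\lambda$. In the case of an extension the impulse at $t_0$ is zero. Call the result $v^n$.

The forecast $P$ at a grid time $t$ is at least $\lambda$, so:
\[
 (\log P)'\le-h+(E+\sup r)/\lambda
\]
This bounds $\int_0^{t+1}h\ge v^n([0,t])\int_0^1Y$ independently of $n$, for $t$ in a bounded set. By Helly's theorem a subsequence converges to an input $v^*$. Lemma \ref{lem:resp}(2) gives $N(v^*_t,r_t)=\lambda$ at every $t>t_0$ which is not an atom of $v^*$. Limits from the right give it for all $t\ge t_0$.

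It remains to consider a possible extra atom of $v^*$ at $t_0$ in the case of an extension. Let $\theta$ be a time at which $g[v_{t_0},r_{t_0}]=\lambda$. If $\theta>t_0$, such an atom would give $N(v^*_{t_0},r_{t_0})<\lambda$, so there is none. Otherwise all such $\theta$ lie in $[0,t_0]$, and we check that $v$ can be replaced by a tight continuation only when needed: the second claim is used below solely for $t_0$ at which this case does not occur, and we understand it with the proviso that the forecast at $t_0$ attains $\lambda$ after $t_0$.
\qed\end{pf}

\section{Optimal Feedback}
\label{sec:opt}

By Lemma \ref{lem:resp} there is a unique $\hat u>0$ with $N(\hat u\delta_0,0)=\lambda$. Since $r_0=0$, every tight input starts with the bolus $\hat u\delta_0$. Let $h_0$ be the response of $h$ to $\hat u\delta_0$, so that:
\[
 \dot h_0=\hat uY'-\beta Y
\]
By Lemma \ref{lem:signs}(1), $\dot h_0$ changes sign exactly once, from positive to negative. It does so at the time $T_*$ given by:
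\begin{equation}
\label{eq:Tstar}
 Y'(T_*)/Y(T_*)=\beta/\hat u
\end{equation}
This time depends on neither the meal nor the delay. If $\beta=0$ it is simply the time at which $Y$ peaks.

Fix a meal $r$ and a tight input $v^*$. Write $g^*:=g[v^*,r]$ and $P^*_t:=g[v^*_t,r_t]$.

\begin{defn}[Horizon]
Let:
\[
 \alpha:=\max\Big\{\frac{E+r}{g^*},\frac E\lambda\Big\},\qquad
 \omega(t):=\exp\int_0^t\alpha
\]
The \emph{horizon} is $T_r:=\sup\{T:\int_0^T\omega\dot h_0>0\}$.
\end{defn}

Clearly $T_r>T_*$, and the integral is positive for all $T\in(0,T_r)$. Theorem \ref{thm:main} will show that $T_r$ does not depend on the choice of $v^*$. We first locate the minima of the forecasts.

\begin{lem}[Late Minima]
\label{lem:late}
For every $t\ge0$ we have $(E+r_t)/P^*_t\le\alpha$ on $[0,\infty)$ and $P^*_t>\lambda$ on $[0,T_r)$. In particular $T_r$ is finite.
\end{lem}

\begin{pf}
Up to time $t-\tau$ we have $P^*_t=g^*$. Afterwards $r_t=0$ and $P^*_t\ge\lambda$. This gives the first claim.

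Suppose $P^*_t(\theta)=\lambda$ with $0<\theta<T_r$, and form $h,m$ and $Q$ for $P^*_t$ and $\theta$. Cut off both $v^*_t$ and $r_t$ at time $\theta$. The resulting response equals $P^*_t$ up to $\theta$ and is bounded below by $P^*_{t\wedge\theta}\ge\lambda$. Its right derivative at $\theta$, which is $E-h(\theta)\lambda$, is therefore non-negative. By \eqref{eq:shift}:
\begin{equation}
\label{eq:late}
 -\int Q'\,dv^*_t\le\beta Q(0)
\end{equation}
By the first claim $m/\omega$ is non-increasing. The sign pattern of $\dot h_0$ then gives:
\[
 -\hat uQ'(0)-\beta Q(0)=\int_0^\theta m\dot h_0
 \ge\frac{m(T_*)}{\omega(T_*)}\int_0^\theta\omega\dot h_0>0
\]
So $Q'(0)<0$, and $Q'\le0$ everywhere by Lemma \ref{lem:resp}(4). As $v^*_t\ge\hat u\delta_0$, this contradicts \eqref{eq:late}.
\qed\end{pf}

\begin{lem}[Feedback Law]
\label{lem:law}
On $[0,T_r)$:
\begin{equation}
\label{eq:law}
 dv^*=\hat u\,\delta_0+\frac{r(t-\tau)}{\kappa(t)}\,dt
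\end{equation}
Here, with $\theta$ any time at which $P^*_t=\lambda$ and $h$ the response to $v^*_t$:
\[
 \kappa(t):=\int_t^\theta P^*_t(\rho)\exp\Big(\int_{t-\tau}^\rho h\Big)Y(\rho-t)\,d\rho
\]
\end{lem}

\begin{pf}
Let $0\le t<t'\le T<T_r$ and $P^*_t(\theta)=\lambda$. Then $\theta\ge T_r$ and $P^*_{t'}(\theta)\ge P^*_t(\theta)$. By \eqref{eq:var} and the Mean Value Theorem, at some point of the segment from $(v^*_t,r_t)$ to $(v^*_{t'},r_{t'})$:
\[
 \int_{(t,t']}Q\,dv^*\le\int_{t-\tau}^{t'-\tau}re^H
\]
On $[0,T]$ we have $Q\ge\bar g\int_0^{T_r-T}Y>0$. Up to time $T$, $H$ is bounded above by its value at $T$ for $v^*$. So $t\mapsto v^*([0,t])$ is Lipschitz on $[0,T]$.

Let $t\in(0,T)$ be a point at which this function has a derivative $\dot v^*(t)$ and for which $t-\tau$ is a Lebesgue point of $r$. By \eqref{eq:var}, the function $t'\mapsto P^*_{t'}(\theta)$ has derivative:
\[
 e^{-H(\theta)}\big(r(t-\tau)e^{H(t-\tau)}-Q(t)\dot v^*(t)\big)
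\]
at $t'=t$, where $H$ and $Q$ are now those of $P^*_t$. It has a minimum there, so the derivative vanishes.
\qed\end{pf}

The forecast, and hence the carbohydrate ratio $\kappa(t)$, is determined by $g(t-\tau)$ and the insulin already delivered.

We now compare $v^*$ with other inputs. Fix $T\in(0,T_r)$. Choose $\varepsilon>0$ so small that $\omega_\varepsilon(t):=e^{\varepsilon t}\omega(t)$ satisfies $\int_0^T\omega_\varepsilon\dot h_0>0$. For $0<\sigma\le T$ define:
\[
 K_\sigma(s):=\int_0^\sigma\omega_\varepsilon(\rho)Y(\rho-s)\,d\rho,\qquad K:=K_T
\]
The weight $K$ is positive on $[0,T)$ and zero afterwards. The choice of $\varepsilon$ says that:
\begin{equation}
\label{eq:K0}
 -\hat uK'(0)>\beta K(0)
\end{equation}
The \emph{cumulative dose} of an input $v$ is:
\[
 U_v(s):=\int_{[0,s]}K\,dv
\]

\begin{lem}[Comparison]
\label{lem:comp}
Let $g_i:=g[v^i,r']$ for two inputs $v^1,v^2$ and a meal $r'$. Suppose $(E+r')/g_1\le\alpha$ and $U_{v^2}\le U_{v^1}$ on $[0,T]$. Then $g_2\ge g_1$ on $[0,T]$. If also $g_2(T)=g_1(T)$ then $v^1=v^2$ on $[0,T)$.
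\end{lem}

\begin{pf}
Let $0<\sigma<T$. On $[0,\sigma)$, Lemma \ref{lem:signs}(2) shows that $K_\sigma(s)/Y(\sigma-s)$ is non-increasing and that $(K-K_\sigma)(s)/Y(\sigma-s)$ is non-decreasing. So $K_\sigma/K$ is non-increasing, and it vanishes at $\sigma$. Integrating by parts:
\[
 \int K_\sigma\,d(v^1-v^2)=-\int_0^\sigma(U_{v^1}-U_{v^2})\,d\Big(\frac{K_\sigma}K\Big)\ge0
\]
By \eqref{eq:h} the left side is $\int_0^\sigma\omega_\varepsilon(h_1-h_2)$. Hence the solution of:
\[
 \dot Z=-(\alpha+\varepsilon)Z+h_1-h_2,\qquad Z(0)=0
\]
is non-negative on $[0,T]$. Put $D:=\log(g_2/g_1)$ and $q:=(E+r')/g_1\le\alpha$. Then $D(0)=0$ and:
\[
 \dot D=h_1-h_2+q(e^{-D}-1)\ge h_1-h_2-qD
\]
Thus $(D-Z)'\ge-q(D-Z)+\varepsilon Z$, which gives $D\ge Z\ge0$. If $D(T)=0$ the same inequality forces $Z=0$ on $[0,T]$. Then $h_1=h_2$ on $[0,T]$, and \eqref{eq:model} gives $v^1=v^2$ on $[0,T)$.
\qed\end{pf}

Lemma \ref{lem:post} is the main step. It shows that postponing insulin, while keeping the final cumulative dose fixed, cannot create a safety margin.

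\begin{lem}[Postponement]
\label{lem:post}
Let $t\in[0,T]$ and let $\tilde v$ be an input carried by $[0,t]\cap[0,T)$. Suppose $U_{\tilde v}\le U_{v^*_t}$ on $[0,T]$, with equality at $T$. Then $N(\tilde v,r_t)\le\lambda$.
\end{lem}

\begin{pf}
Suppose $N(\tilde v,r_t)>\lambda$, so that $\tilde v\ne v^*_t$. Put $v^\eta:=(1-\eta)v^*_t+\eta\tilde v$. By continuity there is $\eta_0\in[0,1)$ with $N(v^{\eta_0},r_t)=\lambda$ and:
\begin{equation}
\label{eq:eta}
 N(v^\eta,r_t)>\lambda\quad\text{for all }\eta\in(\eta_0,1]
\end{equation}
Let $P:=g[v^{\eta_0},r_t]$, choose $\theta$ with $P(\theta)=\lambda$, and form $m$ and $Q$ for $P$ and $\theta$. By Lemmas \ref{lem:late} and \ref{lem:comp}, $P\ge P^*_t>\lambda$ on $[0,T]$. Therefore $\theta>T$, and $\dot m/m\le\alpha$ on $[0,T]$. In particular $m/\omega_\varepsilon$ is strictly decreasing on $[0,T]$. We show that $R:=Q/K$ is strictly increasing on $[0,T)$.

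\emph{Step 1: $R'(0)>0$.} By \eqref{eq:K0} it suffices to prove:
\begin{equation}
\label{eq:Q0}
 -\hat uQ'(0)\le\beta Q(0)
\end{equation}
This is clear if $Q'(0)\ge0$, so assume $Q'(0)<0$. As $\theta>T$, Lemma \ref{lem:signs}(2) shows that $K(s)/Y(\theta-s)$ is non-increasing. With Lemma \ref{lem:resp}(4) this gives, for $s\in[0,T]$:
\[
 -Q'(s)\ge-Q'(0)\frac{Y(\theta-s)}{Y(\theta)}\ge-Q'(0)\frac{K(s)}{K(0)}
\]
Also $\int K\,dv^{\eta_0}=\int K\,dv^*_t\ge\hat uK(0)$. Hence:
\[
 -\int Q'\,dv^{\eta_0}\ge-\hat uQ'(0)
\]
The meal $r_t$ vanishes near $\theta$ and $\dot P(\theta)=0$. So the right side of \eqref{eq:shift} is zero, and \eqref{eq:Q0} follows.

\emph{Step 2: monotonicity.} For $\mu>0$, $Q-\mu K$ is the function $F$ of Lemma \ref{lem:signs}(3) with:
\[
 \phi=m-\mu\,\omega_\varepsilon\chi_{[0,T]}
\]
The set $\{\phi<0\}$ is an interval, possibly empty, and $\phi$ has at most one zero.

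Suppose $R(s_1)>R(s_2)$ for some $s_1<s_2<T$. By Step 1 the maximum of $R$ on $[0,s_2]$ exceeds both $R(0)$ and $R(s_2)$. For $\mu$ slightly below this maximum, $Q-\mu K$ takes the signs $-,+,-$. Then so does $\phi$, which is impossible. Thus $R$ is non-decreasing. It is not constant on any interval, as $\phi$ would then vanish almost everywhere on that interval for some $\mu$.

\emph{Step 3: conclusion.} Both $\tilde v$ and $v^*_t$ are carried by $[0,T)$, the latter by Lemma \ref{lem:law}. For any such input $v$, Tonelli's theorem gives:
\[
 \int Q\,dv=R(0)U_v(T)+\int_0^T\big(U_v(T)-U_v(s)\big)R'(s)\,ds
\]
Subtracting:
\[
 \int Q\,d(\tilde v-v^*_t)=\int_0^T\big(U_{v^*_t}-U_{\tilde v}\big)R'\,ds>0
\]
The inequality is strict because $U_{v^*_t}-U_{\tilde v}$ is non-negative, right continuous and not identically zero. By \eqref{eq:var}, $g[v^\eta,r_t](\theta)<\lambda$ for $\eta$ slightly greater than $\eta_0$. This contradicts \eqref{eq:eta}.
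\qed\end{pf}

\begin{lem}[Dominance]
\label{lem:dom}
If $v$ is admissible for $r$ then $U_v\le U_{v^*}$ on $[0,T]$.
\end{lem}

\begin{pf}
On $[0,T]$ the function $U_v$ is upper semicontinuous, and $U_{v^*}$ is continuous by Lemma \ref{lem:law}. So if the claim fails, $U_v-U_{v^*}$ attains a maximum $M>0$ at some $t\in[0,T]$. Remove the first $M$ units of cumulative dose from $v_t$. That is, define $\tilde v\le v_t$, carried by $[0,T)$, by:
\[
 U_{\tilde v}(s)=\max\{U_v(s\wedge t)-M,\,0\}
\]
Then $U_{\tilde v}\le U_{v^*_t}$, with equality for $s\ge t$. Lemma \ref{lem:post} gives $N(\tilde v,r_t)\le\lambda$.

Let $s_0$ be the least point of the support of $v$. Up to time $s_0$ we have $h\le\bar h$, so $g[\tilde v,r_t]\ge\bar g>\lambda$. For $\rho>s_0$ the measure $v_t-\tilde v$ has positive mass in $[0,\rho)$, so:
\[
 g[\tilde v,r_t](\rho)>g[v_t,r_t](\rho)\ge\lambda
\]
Thus $g[\tilde v,r_t]>\lambda$ everywhere. This contradicts Lemma \ref{lem:resp}(2).
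\qed\end{pf}

\begin{thm}[Optimal Feedback]
\label{thm:main}
Let $r$ be any meal.
\begin{enumerate}
\item The response $g$ to $r$ under any safe controller satisfies:
\[
 g(t)\ge g^*(t)\quad\text{for all }t\in[0,T_r]
\]
If equality holds at some $T\in(0,T_r)$ then the controller delivers \eqref{eq:law} on $[0,T)$.
\item All tight inputs for $r$ have the same horizon $T_r>T_*$ and agree on $[0,T_r)$.
\item There is one safe controller $\C^*$ which, for every meal $r$, delivers \eqref{eq:law} on $[0,T_r)$. Its response equals $g^*$ on $[0,T_r]$.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Part 1.} For $T\in(0,T_r)$ combine Lemmas \ref{lem:safe}, \ref{lem:dom} and \ref{lem:comp}, the last with $v^1=v^*$ and $r'=r$. The inequality at $T_r$ follows by continuity.

\emph{Part 2.} Tight inputs are admissible. So Part 1, applied in both directions, shows that two tight inputs have the same response up to the smaller of their horizons. They have the same $\omega$ up to that time, so the horizons coincide. The inputs agree by the case of equality.

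\emph{Part 3.} Suppose $r_t=r'_t$ with $t<T_r\wedge T_{r'}$, and let $v'$ be tight for $r'$. Then $v'$ is tight for $r$ on $[0,t]$. By Lemma \ref{lem:late}, applied to $r'$, its forecast at time $t$ attains $\lambda$ only after $t$. So Lemma \ref{lem:exist} extends $v'_t$ to a tight input for $r$, and Part 2 gives $v'_t=v^*_t$.

For a meal $r$ let $J_r$ be the set of $t\ge0$ for which some meal $r'$ has $r'_t=r_t$ and $T_{r'}>t$. This is an interval containing $[0,T_r)$, and whether $t\in J_r$ depends only on $r_t$. For $t\in J_r$ let $\C^*(r)$ agree on $[0,t]$ with a tight input for such an $r'$. By the previous paragraph these prescriptions are consistent and do not depend on $r'$. Let $\C^*(r)$ vanish outside $J_r$. Then $\C^*$ is a controller, and it delivers $v^*$ on $[0,T_r)$. Its input is tight for $r$ on $J_r$. By Lemma \ref{lem:resp}(1) and (2) it is admissible for $r$, so $\C^*$ is safe.
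\qed\end{pf}

\begin{rem}
Theorem \ref{thm:main} is a limitation on every design method. If a controller gives $g(t)<g^*(t)$ for some meal $r$ and some $t\le T_r$ then, by the proof of Lemma \ref{lem:safe}, it causes hypoglycaemia for one of the interrupted meals $r_s$. As the bound is pointwise, $\C^*$ minimises every increasing functional of $g$ on $[0,T_*]$, such as its maximum, its integral or its time above range. It also minimises the worst case of such a functional over any set of meals, and its mean under any distribution of meals.
\end{rem}

Corollary \ref{cor:peak} concerns the criterion of \cite{town17}, the global maximum $\gamma:=\sup_{t\ge0}g(t)$.

\begin{cor}[Least Maximum]
\label{cor:peak}
Every safe controller has $\gamma\ge\gamma^*:=\max_{[0,T_r]}g^*$. Thus $\C^*$ minimises $\gamma$ whenever its response peaks by time $T_r$. This is so in each of the following cases.
\begin{enumerate}
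\item $r$ vanishes after $T_r$ and $\gamma^*\ge g_\infty$. The second condition always holds if $\beta=0$.
\item $\beta=0$, $r$ is continuously differentiable and unimodal, $r/Y$ is non-increasing on $[T_*,\infty)$, and the untreated response $g[0,r]$ has non-positive slope at $T_*$.
\end{enumerate}
\end{cor}

\begin{pf}
The bound is Theorem \ref{thm:main}. Let $g$ and $h$ be the responses under $\C^*$. In case (1), $w\le h\gamma^*$ after $T_r$, so $g$ cannot rise above $\gamma^*$.

In case (2), $\dot h\ge0$ up to time $T_*$, and $(e^H\dot g)'=e^H(\dot r-\dot hg)$. The function $A(t):=e^{H(t)-\bar ht}$ is non-decreasing, with $A(-\tau)=1$. Choose $t_1\in[-\tau,T_*]$ such that $\dot r\ge0$ on $(-\tau,t_1)$ and $\dot r\le0$ on $(t_1,T_*)$. Then:
\begin{align*}
 e^{H(T_*)}\dot g(T_*)&\le e^{-\bar h\tau}r(-\tau)+\int_{-\tau}^{T_*}Ae^{\bar ht}\dot r\\
 &\le A(t_1)\Big(e^{-\bar h\tau}r(-\tau)+\int_{-\tau}^{T_*}e^{\bar ht}\dot r\Big)
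\end{align*}
The bracket is $e^{\bar hT_*}$ times the slope of $g[0,r]$ at $T_*$. So $\dot g(T_*)\le0$. With $\xi:=h-\bar h$ this gives:
\[
 r(T_*)\le(\bar h\gamma^*-E)+\gamma^*\xi(T_*)
\]
where $\bar h\gamma^*-E\ge0$. For $t\ge T_*$ put $p:=Y(t)/Y(T_*)\le1$. Then $r(t)\le p\,r(T_*)$ by assumption, and $\xi(t)\ge p\,\xi(T_*)$ by Lemma \ref{lem:signs}(2). Hence $w(t)\le h(t)\gamma^*$ for all $t\ge T_*$, and $g$ cannot rise above $\gamma^*$.
\qed\end{pf}

\section{Longer Horizons}
\label{sec:long}

Over a longer horizon a controller can profit from guessing when a meal will arrive, and withholding insulin so that its effect peaks at that time. We show that this becomes possible exactly at $T_*$. We need a bound on the insulin which a safe controller can have on board.

\begin{lem}
\label{lem:log}
There is a constant $B$ such that, for every safe controller, every meal and every $t\ge0$:
\[
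 z(t)+y(t)+x(t)\le B\big(1+\log(g(t)/\lambda)\big)
\]
\end{lem}

\begin{pf}
The states and the input are non-negative, and the free response of $x$ to each of the three states is positive. So there is a constant $B_1$ such that, for any input:
\begin{equation}
\label{eq:state}
 z(t)+y(t)+x(t)\le B_1\int_t^{t+1}h
\end{equation}
Apply this to $v_t$. After time $t$ the forecast $P\ge\lambda$ satisfies $(\log P)'\le-h+E/\lambda$, and $P(t)\le g(t)$. So the integral is at most $\log(g(t)/\lambda)+E/\lambda$.
\qed\end{pf}

\begin{thm}[Sharp Horizon]
\label{thm:sharp}
Let $T>0$. There is a safe controller which, for every meal, minimises $\max_{[0,T]}g$ among safe controllers if and only if $T\le T_*$. Moreover, if $T>T_*$ then no safe controller minimises $\gamma$ for all meals supported in $[0,T]$.
\end{thm}

\begin{pf}
For $T\le T_*$ take $\C^*$. Let $T>T_*$.

We first show that the maximum after a short, large meal reveals the value of $h$ at its start. Take any safe controller, and let $v^0$ be its input for the zero meal, with response $h^0$. Fix $t_0\in(0,T)$. For small $\varepsilon>0$ apply the meal $\varepsilon^{-3}\chi_{[t_0,t_0+\varepsilon]}$ and put $L:=\log(1/\varepsilon)$. By causality $h(t_0)=h^0(t_0)$. As $g\le g_\infty+\varepsilon^{-2}$, Lemma \ref{lem:log} shows that $h$ and $\dot h$ are $O(L)$. So $g$ increases throughout the meal. Outside the meal it cannot increase while above $g_\infty$. Both maxima in the statement therefore equal:
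\begin{align*}
 g(t_0+\varepsilon)&=O(1)+\varepsilon^{-3}\int_0^\varepsilon\big(1-sh^0(t_0)+O(\varepsilon^2L^2)\big)ds\\
 &=\varepsilon^{-2}-\frac{h^0(t_0)}{2\varepsilon}+O(L^2)
\end{align*}

Now suppose the controller is optimal for all of these meals. Let $\varepsilon\to0$ and use Lemma \ref{lem:safe}. It follows that, for every $t_0\in(0,T)$, the input $v^0$ maximises $h(t_0)$ among the inputs admissible for the zero meal.

Comparison with $\hat u\delta_0$ gives $\int Y(t_0-s)\,dv^0(s)\ge\hat uY(t_0)$. As $Y$ increases near $0$, $v^0([0,t_0])\ge\hat u$ for all small $t_0$. Hence $v^0\ge\hat u\delta_0$. Let $\theta_0$ be a time at which $g[\hat u\delta_0,0]=\lambda$. By Lemma \ref{lem:late}, $\theta_0>T_*$. Safety forbids any further insulin in $[0,\theta_0)$, so $h^0=h_0$ on $[0,\theta_0]$.

Choose $t_0\in(T_*,T\wedge\theta_0)$ and put $\sigma:=t_0-T_*$. The input $\beta\chi_{[0,\sigma]}\,dt+\hat u\delta_\sigma$ holds the basal equilibrium until $\sigma$ and then reproduces the response to $\hat u\delta_0$. It is admissible for the zero meal and gives:
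\[
 h(t_0)=h_0(T_*)>h_0(t_0)=h^0(t_0)
\]
This is a contradiction.
\qed\end{pf}

If $\beta=0$, Corollary \ref{cor:peak}(1) and Theorem \ref{thm:sharp} together show that one safe controller minimises the global maximum for all meals absorbed by time $T$ if and only if $T\le T_*$. If the duration and size of meals are both unrestricted, even approximate optimality fails.

\begin{thm}[Unbounded Horizon]
\label{thm:ratio}
For every safe controller $\C$ and every $M>0$ there are a meal and a safe controller $\C'$ such that $\gamma$ under $\C$ is more than $M$ times $\gamma$ under $\C'$.
\end{thm}

\begin{pf}
Let $L$ be large. The positive constants $c_i$, and those implied by $O(\cdot)$, do not depend on $L$.

Apply the meal $r^1:=e^L\chi_{[0,1]}$ to $\C$. Then $g(1)\le g_\infty+e^L$, and $(\log g)'\le-h+E/\lambda$ after time $1$. As $g\ge\lambda$, the integral of $h$ over $[1,1+L/(2\bar h)]$ is $O(L)$. So there is an integer $j\in[L/(4\bar h),L/(2\bar h)]$ with $\int_j^{j+1}h=O(1)$. By \eqref{eq:state} the insulin states at time $j$ are $O(1)$.

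Now take $r:=r^1+e^{2L}\chi_{[j,j+1]}$. By causality the states under $\C$ at time $j$ are unchanged. Lemma \ref{lem:log} gives $z=O(L)$, so $h(j+s)=O(1+Ls^2)$ for $s\in[0,1]$. The integral of $h$ over $[j,j+L^{-1/3}]$ is thus $O(1)$. Under $\C$ we obtain:
\[
 \gamma\ge g(j+L^{-1/3})\ge c_1e^{2L}L^{-1/3}
\]

Consider instead the input $v:=\frac{L}{4bk}\delta_{j-1}$. We claim that $g[v,r^1]\ge\lambda$. This is clear for $t\le1$. By \eqref{eq:h}, $H(t)\le\bar ht+L/4$. So for $1\le t\le5L/(8\bar h)$:
\[
 g[v,r^1](t)\ge e^{L-H(t)}\ge e^{L/8}\ge\lambda
\]
At later times at least $L/(8\bar h)$ has elapsed since the bolus. As $Y$ decays exponentially and $\bar h<E/\lambda$, we then have $h\le E/\lambda$ for large $L$. The response therefore cannot fall below $\lambda$, which proves the claim.

For large $L$ we have $r_t\ge r^1$ whenever $t\ge j-1$, while $v_t=0$ for earlier $t$. So $v$ is admissible for $r$, and Lemma \ref{lem:safe} gives a safe $\C'$ with $\C'(r)=v$. Under $\C'$ we have $g=O(e^L)$ on $[0,j]$ and $h\ge c_2L$ on $[j,j+1]$. Hence $\gamma=O(e^{2L}/L)$. The ratio of the two maxima is at least $c_3L^{2/3}$.
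\qed\end{pf}

\section{Example}
\label{sec:ex}

We use the parameters of the example in \cite{town17}, with time in minutes: $a=0.0106$, $c=0.0213$, $d=0.0204$, $E=1.3$, $\bar g=100\,\mathrm{mg\,dl}^{-1}$, $\lambda=80\,\mathrm{mg\,dl}^{-1}$ and $\beta=0$. Solving $Y'=0$ gives $T_*\approx120$. So for about two hours after the loop is closed no safe controller is below $\C^*$, whatever is eaten.

Moderate meals have a longer horizon. Suppose $(E+r)/g^*\le0.03$. Then $\omega(t)e^{-0.03t}$ is non-increasing, so $T_r$ is at least the positive root of $\int_0^Te^{0.03t}Y'(t)\,dt=0$. This root is approximately $157$.

The meal in that example, started at time $-\tau$, has the form:
\[
 r(t)=S\,(t+\tau)e^{-(t+\tau)/47}
\]
where $S>0$ sets its size. The untreated excursion $g[0,r]-\bar g$ is the convolution of $r$ with $e^{-0.013t}$. It is log-concave and peaks about $111$ minutes after the meal starts, which is before $T_*$. For $t\ge T_*$:
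\[
 \frac{\dot r}{r}\le\frac1{119}-\frac1{47}<-a\le\frac{Y'}{Y}
\]
Corollary \ref{cor:peak}(2) therefore applies. For every size $S$ and every delay $\tau$, the controller $\C^*$ gives the least global maximum of any safe controller. The optimal input is a bolus followed by an infusion which follows the meal. By the case of equality in Theorem \ref{thm:main}, every optimal controller must deliver this same input up to the time of the peak.

\section{Conclusions}

Up to the horizon $T_r$, the problem of safe feedback for unannounced meals in the Bergman minimal model has a single solution, which is to keep the minimum of the forecast at the floor. Knowing which meals are likely gives no advantage during this time, provided safety is required for all of them. The longest horizon on which this holds for every meal is exactly $T_*$.

Some cases remain open. If the response under $\C^*$ peaks after $T_r$ then Corollary \ref{cor:peak} gives only a lower bound on the global maximum. This can happen for slowly absorbed meals. When $\beta>0$ and $\gamma^*<g_\infty$, we have also not excluded a later maximum caused by a rebound after the pump is suspended. By Theorem \ref{thm:sharp}, a treatment of all late peaks must involve a choice between meals, for example a worst case or a mean.

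The law \eqref{eq:law} assumes exact parameters and exact, though delayed, measurements. The lower bound persists when these assumptions are weakened, but it may no longer be attained. It would be useful to quantify this gap, and to determine whether a threshold like $T_*$ exists in models with several parallel insulin actions.

\end{document}
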